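# The Time Complexity of Multi-Goal Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns to reach $G$ goals in a Markov decision process with $S$ states can share its samples among the goals. We determine how far it can share its computation. In the multi-goal exploration setting of Tarbouriech et al. (2022), we allow a *stretch* $K$: every goal reachable in $L$ expected steps must be reached in $KL$ expected steps. We show that the optimal running time is $SG/K$ whenever $K<G\le S/K$, for a constant number of actions and up to factors $S^{o(1)}\mathrm{poly}(L)$. The upper bound is attained by a learner with near-linear sample complexity. The lower bound assumes the Strong Exponential Time Hypothesis and holds even when the model is known. Under the same hypothesis, when every state is a goal, no near-linear-time algorithm achieves stretch $S^{0.99}$. Finally, we consider goal regions made of $d$ known states and revealed after polynomial-time pretraining. Here the best stretch attainable with sublinear test-time computation is $d^{1/2\pm o(1)}$, and a goal-conditioned policy together with one covering policy attains it.

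## 1 INTRODUCTION

Goal-conditioned reinforcement learning (GC-RL) rests on the expectation that learning many goals together is much cheaper than learning them one at a time. This expectation motivates universal value functions (Schaul et al., 2015) and unsupervised pretraining (Touati et al., 2023). It concerns two resources, samples and computation.

**Sharing samples.** Tarbouriech et al. (2022) introduced *multi-goal exploration* (MGE). An agent with a reset action must find the unknown set of goals that are reachable in $L$ expected steps and learn a near-optimal policy for each. Their algorithm AdaGoal shows that, at high accuracy, all goals together cost about as many samples as one. Similar conclusions hold for incremental exploration (Lim and Auer, 2012; Cai et al., 2022; Chen et al., 2023) and for finite families of rewards (Zhang et al., 2020; Ridel and Cohen, 2026; Chen and Zhang, 2026).

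**Sharing computation.** These algorithms plan separately for every goal or reward. AdaGoal keeps one value table per goal, and its deep RL variant replaces the maximization over goals by a random sample of candidates. Yet in a deterministic environment, one breadth-first search serves all goals. One might hope for a stochastic counterpart, especially if longer routes are acceptable.

**Objective.** We address the following question:

> *How much computation is needed to learn to reach all reliably reachable goals, and how much of it can be saved by accepting routes that are $K$ times longer?*

**Contributions.** Our lower bounds assume the Strong Exponential Time Hypothesis (SETH). Our upper bounds are unconditional.

- We prove that **stretch $K$ saves at most a factor $K$** over planning for each goal separately, even when $K$ is polynomial in $S$, provided $GK\le S$ (Theorem 3). This is the main result.
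- We give a learner, FadeGoal, that **saves this factor $K$** and uses a near-linear number of samples (Theorem 5).
- We conclude that near-linear time permits stretch $G$ but not $G^{1-\eta}$. In particular, single-source hitting times in an MDP with resets **cannot be approximated within $S^{1-\eta}$ in near-linear time** (Corollary 7).
- We prove a **sharp $\sqrt d$ threshold** for pretraining, when test-time goals are subsets of $d$ known states (Theorem 9).

### 1.1 Additional Related Work

**Many-target planning.** The closest lower bounds are due to Chatterjee et al. (2016, 2018). They show quadratic hardness of deciding which of many targets can be reached *almost surely*. With a reset action, almost-sure reachability is plain graph reachability, so that problem takes linear time. What remains in MGE is a question of approximation.

**Hardness of approximation in P.** Abboud et al. (2017) used a protocol of Aaronson and Wigderson (2009) to show that maximum inner product on $N$ vectors needs quadratic time to approximate within $2^{(\log N)^{1-o(1)}}$. Chen et al. (2019) brought multi-round proofs into this framework. Such methods suffice for constant stretch. They do not give a fixed polynomial factor, which Abboud et al. note is impossible for their problem.

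**Tools.** The view of a public-coin proof as a game against nature is classical (Papadimitriou, 1985; Condon, 1989). We use the sum-check protocol (Lund et al., 1992), with Boolean variables packed into field elements as in Williams (2016). Our learner uses batched optimistic Q-learning (Strehl et al., 2006), run without rewards as in Zhang et al. (2020), and soft value iteration (Ziebart, 2010). The covering policy of Section 6 follows the usual greedy construction (Hazan et al., 2019; Agarwal et al., 2020). Its guarantee parallels the square-root sketches of set functions of Badanidiyuru et al. (2012).

## 2 MULTI-GOAL EXPLORATION WITH STRETCH

Consider a reward-free MDP with $S$ states, $A$ actions, transition kernel $p$, initial state $s_0$ and a goal space $\mathcal G$ of $G$ states. Let $V^\pi(s_0\to g)$ be the expected time that policy $\pi$ takes to hit $g$, and let $V^\star(s_0\to g)$ be its minimum over policies. For $L\ge1$, put
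$$\mathcal G_L\triangleq\{g\in\mathcal G: V^\star(s_0\to g)\le L\}.$$

**Assumption 1.** A known action $a_{\rm reset}$ leads from every state to $s_0$.

**Definition 2 ($K$-MGE).** Given $L$, $K$ and $\delta$, a learner solves $K$-MGE if, with probability at least $1-\delta$, it returns a set $\mathcal X$ with $\mathcal G_L\subseteq\mathcal X\subseteq\mathcal G$ and policies with $V^{\hat\pi_g}(s_0\to g)\le KL$ for all $g\in\mathcal X$. Its *running time* counts both its operations and its steps in the environment.

**Remark 1.** The original objective, which we call $\varepsilon$-accurate MGE, requires $\mathcal G_L\subseteq\mathcal X\subseteq\mathcal G_{L+\varepsilon}$ and $\varepsilon$-optimal policies, for $\varepsilon\in(0,1]$. It implies $3$-MGE.

**MGE lower bound.** SETH (Impagliazzo and Paturi, 2001) states that for every $\eta>0$ there is a $w$ such that no bounded-error randomized algorithm decides $w$-SAT on $n$ variables in time $O(2^{(1-\eta)n})$.

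**Theorem 3.** *Assume SETH. Let $0\le\kappa<\gamma$ and $\eta>0$, and let $j\ge1$ be an integer with $\gamma+\kappa/j\le1$. Consider MDPs that satisfy Assumption 1, have $A=3$ and $G\le S^\gamma$, and whose transitions are deterministic or fair coin tosses. Set $K=S^\kappa$. No bounded-error algorithm that is given the transition table and runs in time*
$$S^{\,1+(\gamma-\kappa)/j-\eta}\cdot\mathrm{poly}(L)$$
*can distinguish $\mathcal G_L\ne\emptyset$ from $\mathcal G_{KL}=\emptyset$. This holds already for $L=S^{o(1)}$.*

A learner can be simulated from the table, and it distinguishes the two cases by whether $\mathcal X$ is empty. The bound therefore applies to $K$-MGE. For $j=1$ it reads $SG/K$.

## 3 THE FADEGOAL APPROACH

FadeGoal treats about $K$ goals at once. It rewards all of them, computes a randomized policy, and slightly lowers the reward of every goal that this policy reaches often.

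**□ Stopping policies.** Fix a horizon $H$. A *stopping policy* is a randomized Markov policy that, at each time $h<H$, takes an action or stops. It must stop at time $H$. Let $\psi^\pi$ be the law of the state where it stops. To *repeat* $\pi$ means to run it, reset, and start again until the goal is hit. For $H=\lceil 2L\rceil$,
$$V^\star(s_0\to g)\le L\ \Longrightarrow\ \max_\pi\psi^\pi(g)\ge\tfrac12,\qquad\qquad V^{\text{repeat }\pi}(s_0\to g)\le\frac{4L}{\psi^\pi(g)}.\tag{1}$$
The first statement is Markov's inequality. The second holds because an attempt takes at most $H+1\le4L$ steps. Both also hold for sets of states.

**□ Regularized planning.** Let $r_h(s)\in[0,1]$ be a reward for stopping in $s$ at time $h$. For $\tau>0$, define
$$J_r(\pi)\triangleq\mathbb E^\pi\Big[\text{reward}-\tau\sum_h\log\pi_h(a_h\mid s_h)\Big],\qquad F(r)\triangleq\max_\pi J_r(\pi).$$
The entropy term lies in $[0,\tau H\log(A+1)]$. In upper bounds we count arithmetic operations, including $\exp$ and $\log$, and $\widetilde O$ hides logarithmic factors.

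**Lemma 4.** *Let $\lambda\in(0,1)$ and $\tau H\log(A+1)\le1$. In time $\widetilde O(SA\,\mathrm{poly}(H/\lambda))$ a learner can collect a data set with the following property. For any $r$ chosen independently of the data, it can compute within the same time bound a policy $\pi$ with $J_r(\pi)\ge F(r)-\lambda$, with probability at least $1-\delta$.*

**Algorithm 1: FadeGoal** (for $K\ge256$)

1. Set $H=\lceil2L\rceil$, $\tau=1/(16H\log(A+1))$, $\lambda=1/\lceil256/\tau\rceil$ and $k=\min\{G,\lfloor K/256\rfloor\}$.
2. Split $\mathcal G$ into $\lceil G/k\rceil$ groups of size at most $k$. Give each group $\Gamma$ its own time-independent reward $r=\mathbb 1_\Gamma$.
3. For $3/\lambda$ iterations, collect a fresh data set as in Lemma 4 and do the following for each group $\Gamma$:
   - **(i) Plan.** Compute $\pi$ with $J_r(\pi)\ge F(r)-\lambda$.
   - **(ii) Execute.** Run $\pi$ for $\widetilde O(k)$ episodes. Let $\mathcal B$ be the set of $g\in\Gamma$ with $r(g)>0$ at which at least a fraction $1/(32k)$ of the episodes stop.
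   - **(iii) Fade.** Add each $g\in\mathcal B$ to $\mathcal X$, let $\hat\pi_g$ repeat $\pi$, and decrease $r(g)$ by $\lambda$.

**Interpretation.** An unregularized planner might pursue one goal per iteration and need $k$ iterations. With regularization, a small change of reward barely changes the policy. Every iteration then lowers $F(r)$ by a definite amount, for as long as some reachable goal has not been found. The number of iterations is thus independent of $k$.

## 4 TIME COMPLEXITY GUARANTEES

**Theorem 5.** *For every $K\ge2$, $K$-MGE can be solved with $\widetilde O(SA\,\mathrm{poly}(L))$ exploration steps in time*
$$\widetilde O\big(SA\,\lceil G/K\rceil\,\mathrm{poly}(L)\big).$$
*Moreover, $\varepsilon$-accurate MGE can be solved with $\widetilde O(SA\,\mathrm{poly}(L/\varepsilon))$ exploration steps in time $\widetilde O(SAG\,\mathrm{poly}(L/\varepsilon))$.*

In the following corollaries we assume SETH, take $A=3$, and omit factors $\mathrm{poly}(L)$.

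**Corollary 6 (Time–stretch law).** *Let $G=S^\gamma$ and $K=S^\kappa$ with $0<\kappa<\gamma\le1-\kappa$. The optimal exponent of $S$ in the running time of $K$-MGE is exactly $1+\gamma-\kappa$. For constant $K\ge2$, and for $\varepsilon$-accurate MGE with constant $\varepsilon$, it is $1+\gamma$ for every $\gamma\in(0,1]$.*

**Corollary 7 (Near-linear time).** *Let $G=S^\gamma$ with $\gamma\in(0,1]$, and let $\eta\in(0,1)$. Stretch $G$ is attainable in time $S^{1+o(1)}$, and stretch $G^{1-\eta}$ is not. When every state is a goal, stretch $S^{1-\eta}$ is not attainable in time $S^{1+\eta^2/6}$.*

The difficulty does not come from having to list $\mathcal X$ or to write down tables. It also applies to an arbitrary goal-conditioned controller, such as a neural network.

**Corollary 8 (Training or inference).** *Take $G$ and $K$ as in the first part of Corollary 6, and let $\eta>0$. No algorithm running in time $S^{1-\eta}G/K$ can output, with probability $2/3$, a controller that spends time $S^{1-\eta}/K^2$ per action and hits every $g\in\mathcal G_L$ within $KL$ expected steps.*

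**Comparison with existing bounds.** Algorithms with one value table per goal, including AdaGoal and that of Chen and Zhang (2026), spend time at least $SAG$. Corollary 6 shows that the factor $SG$ is unavoidable for accurate policies and gives the exact benefit of relaxing accuracy. To our knowledge, no lower bound for MDPs with resets was known at polynomial stretch.

**Remark 2 (What is not settled).** For $G>S/K$, our bounds agree on when near-linear time is possible, but not on the exact exponent. For example, with $G=S$ and $\kappa<1/2$, the exponent lies between $2-2\kappa$ and $2-\kappa$. We have not optimized the dependence on $L$, and we do not prove optimality in $A$.

## 5 ANALYSIS OVERVIEW

Theorem 3 is proved in Appendix A and Theorem 5 in Appendix B. Here we outline the lower bound for $j=1$, ignoring factors $2^{o(n)}$.

**▷ Key step ①: The MDP as a verifier.** Split the variables of a formula $\varphi$ into $x$ and $y$, and create one goal for each $y$. The state is the memory of a verifier, the agent is the prover, and random transitions are public coins. Goal $y$ should be surely reachable if some $x$ satisfies $\varphi(x,y)$. If $\varphi$ is unsatisfiable, every goal should be reached with probability at most $1/K$ per attempt. A tight bound requires $SG/K\approx2^n$, that is, only $S\approx2^{|x|}K$ states.

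**▷ Key step ②: Using the same coins twice.** The verifier cannot store both $x$ and $y$, so it replaces $y$ by a hash. Collision probability $1/K$ requires $K$ hash values and $K$ seeds, which gives $2^{|x|}K^2$ states and is too many. We therefore replace "there is an $x$" by a sum over $x$, verified by sum-check. The verifier then stores a random point $\xi$ in place of $x$, and *a prefix of $\xi$ also serves as the hash seed*. The seed takes no additional memory.

**▷ Key step ③: A small but weak test.** Ordinary sum-check draws $\xi$ from far more than $2^{|x|}$ points. For formulas in which each variable occurs a bounded number of times, $2^{|x|+o(n)}$ points suffice. In exchange, a false claim is caught only with probability $\theta=2^{-o(n)}$.

**▷ Key step ④: Amplification without storage.** After each test, the agent writes $y$ back, consistently with the hash and the test. An agent that holds a false goal $g$ loses it with probability at least $\theta$ per round. It regains $g$ only through a hash collision. After $2^{o(n)}$ rounds it therefore holds $g$ with probability about $1/(\theta K)$ at most, and the repetition has cost only a counter.

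For $j>1$, we apply this procedure to $j$ blocks of $y$ in turn, and the gaps multiply.

## 6 PRETRAINING FOR GOAL REGIONS

For single-state goals, enough pretraining removes the difficulty, since all $G$ policies can be stored. Goals in applications are often *regions*, and there are too many regions to store.

Suppose the transition table, the radius $L$ and a set $\mathcal U$ of $d$ states are available during pretraining. At test time we receive a region $T\subseteq\mathcal U$. A method has *stretch $K$* if it answers "yes" when $V^\star(s_0\to T)\le L$ and "no" when $V^\star(s_0\to T)>KL$.

**Theorem 9.**

*(a) Polynomial-time pretraining achieves stretch $K=20\sqrt{d\log(1+d^2)}$ with test time $O(|T|)$. Each "yes" comes with a stored policy that hits $T$ within $KL$ expected steps. This is either the policy for a single goal in $T$ or one fixed covering policy.*

*(b) Assume SETH, and let $\eta\in(0,1/2)$. No bounded-error method with pretraining time $\mathrm{poly}(S,L)$ and test time $S^{1-\eta}\mathrm{poly}(d,L)$ achieves stretch $d^{1/2-\eta}$. This holds already for $A=3$, $L=O(\log S)$ and $d=\mathrm{polylog}(S)$.*

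In the worst case, then, goal-conditioned policies and one covering policy are essentially the best product of pretraining. Improving their stretch by a power of $d$ requires as much test-time work as planning from scratch. The proof is in Appendix C.

# Appendix

## A PROOF OF THEOREM 3

### A.1 Preliminaries

**Sparse formulas.** Call a CNF *$(w,\Delta)$-sparse* if its clauses have at most $w$ literals and each variable occurs at most $\Delta$ times. We use the sparsification lemma (Impagliazzo, Paturi and Zane, 2001; Impagliazzo and Paturi, 2001). For all $w$ and $\zeta>0$ there is a $\Delta$ such that any $w$-CNF on $n$ variables can be rewritten, in time $2^{\zeta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\zeta n}$ formulas that are $(w,\Delta)$-sparse.

To refute SETH, it is thus enough to decide sparse formulas with bounded error in time $2^{(1-\eta_0)n+o(n)}$, where $\eta_0>0$ does not depend on $w$ or $\Delta$. Throughout, $w$ and $\Delta$ are constants and $n$ is large.

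**Programs.** We describe MDPs as programs with registers. In one step, either the agent writes a bit, using its two ordinary actions, or a fair coin is tossed. The registers are then updated by a deterministic $\mathrm{poly}(n)$-time computation. The states are the reachable register contents, including the program counter.

Rejection and termination lead to states that are absorbing under both ordinary actions. The third action is $a_{\rm reset}$. Breadth-first search builds the transition table in time $S\cdot\mathrm{poly}(n)$.

**Lemma 10.** *Let $T$ be a set of states with $s_0\notin T$. Suppose that every history-dependent policy hits $T$ before its first reset with probability at most $\pi_0$. Then $V^\star(s_0\to T)\ge1/\pi_0$, and every policy hits $T$ within $m$ steps with probability at most $m\pi_0$.*

*Proof.* Resets divide a trajectory into attempts. Each attempt takes at least one step and, given the past, succeeds with probability at most $\pi_0$. ∎

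The core of the proof is the following unconditional reduction.

**Proposition 11.** *Fix an integer $j\ge1$ and reals $\alpha\ge\beta>\rho>0$ with $\alpha+j\beta=1$. From a sparse formula $\varphi$ on $n$ variables, a randomized algorithm builds in time $2^{(1-\beta+\rho)n+o(n)}$ an MDP with*
$$S=2^{(1-\beta+\rho)n+o(n)},\qquad G\le2^{j\beta n},\qquad L=2^{o(n)},$$
*such that:*

1. *If $\varphi$ is satisfiable, then with probability at least $0.9$ over the construction, some goal can be reached surely within $L$ steps.*
2. *If $\varphi$ is unsatisfiable, then every policy hits any given goal before its first reset with probability at most $2^{-j\rho n+o(n)}$.*

### A.2 Construction

**Arithmetization.** Let $y=(y_1,\dots,y_j)$ consist of $j$ blocks of $B=\lfloor\beta n\rfloor$ variables, and let $x$ be the remaining variables. Put $a=\lfloor(\log_2n)/4\rfloor$. Add fewer than $a$ unused variables to $x$, so that it splits into $\ell$ groups of size $a$. Then $a\ell=\alpha n+O(\log n)$ and $\ell=O(n/\log n)$.

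Let $D=a(1+w\Delta)2^a$, and let $\mathbb F$ be a field of characteristic 2 with $20n\le|\mathbb F|<40n$. Fix two subsets of $\mathbb F$:

- a set $\Lambda$ of size $2^a$, identified with $\{0,1\}^a$;
- a set $\Omega$ whose size is a power of two in $[2D,4D)$.

Since $\ell\log a=o(n)$,
$$|\Omega|^\ell\le\big(4a(1+w\Delta)\big)^\ell\,2^{a\ell}=2^{\alpha n+o(n)}.\tag{2}$$

For a variable $x_e$ in group $m$, let $X_e$ be the polynomial in $\xi_m$ of degree less than $2^a$ that returns the corresponding bit on $\Lambda$. Draw independent uniform weights $\omega_e\in\mathbb F$. These are the only random choices of the construction. For $\xi\in\mathbb F^\ell$, define
$$f(\xi,y)\triangleq\prod_e\big(1-X_e+\omega_eX_e\big)\prod_{\text{clauses }C}\Big(1-\prod_{z\in C}(1-z)\Big).$$
Here a literal $z$ stands for $X_e$, for $1-X_e$, or for its Boolean value under $y$.

Group $m$ appears in $a$ weight factors and in at most $a\Delta$ clauses, so $f$ has degree at most $D$ in each $\xi_m$. Moreover,
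$$Z(y)\triangleq\sum_{\xi\in\Lambda^\ell}f(\xi,y)=\sum_{x:\ \varphi(x,y)=1}\ \prod_{e:\,x_e=1}\omega_e .$$
If $\varphi$ is unsatisfiable, then $Z(y)=0$ for all $y$. If $\varphi(x^\star,y^\star)=1$, then $Z(y^\star)$ is a nonzero polynomial in $\omega$ of degree at most $2n$. By the Schwartz–Zippel lemma, $Z(y^\star)\ne0$ with probability at least $0.9$.

**Hashing.** Let $\ell'=\lceil\rho n/\log_2|\Omega|\rceil\le\ell$ and $\sigma=\ell'\log_2|\Omega|=\rho n+O(\log n)$. Identify $\Omega^{\ell'}$ with the field $\mathrm{GF}(2^\sigma)$, which can be constructed in time $\mathrm{poly}(n)$ (Shoup, 1990). For $r\in\mathrm{GF}(2^\sigma)$ and $z\in\{0,1\}^B$, put
$$h_r(z)\triangleq\sum_{e=1}^{B}z_e\,r^{e-1}.$$
This map is $\mathbb F_2$-linear in $z$. For $z\ne z'$, at most $n$ values of $r$ give $h_r(z)=h_r(z')$.

**The program.** Let $\nu$ be the power of two in $\big(\frac1{4\Delta n},\frac1{2\Delta n}\big]$, and set
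$$\theta\triangleq\frac{2^{-\ell}}{8\Delta n}=2^{-o(n)},\qquad R\triangleq\lceil n/\theta\rceil.$$
The agent first writes $y$. Then, for $i=1,\dots,j$, *stage $i$* executes the following round $R$ times.

1. **Claim.** The agent writes $c\in\mathbb F$. Reject if $c=0$.
2. **Sum-check.** For $m=1,\dots,\ell$:
   - The agent writes a polynomial $u$ of degree at most $D$. Reject unless $\sum_{t\in\Lambda}u(t)=c$.
   - Draw $\xi_m$ uniformly from $\Omega$, set $c\leftarrow u(\xi_m)$, and erase $u$.
   - If $m=\ell'$, let $r$ denote $(\xi_1,\dots,\xi_{\ell'})$, store $v=h_r(y_i)$, and **erase $y_i$**.
3. **Spot check.** Compute $f(\xi,y)$ factor by factor, keeping the running product. Whenever a variable of block $i$ occurs, the agent supplies its value. After each answer, with probability $\nu$, record this variable and its value and go to step 4. If the computation finishes, reject unless the result equals $c$.
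4. **Rebuild.** Erase everything except the counters, the other blocks, $r$, $v$ and the record. The agent writes a new $y_i$ bit by bit. Reject as soon as the prefix has no completion $z$ with $h_r(z)=v$, which is tested by Gaussian elimination. Reject also if the new $y_i$ contradicts the record. Finally, erase $r$, $v$ and the record.

After stage $j$, the program terminates in a state labeled by $y$. These $2^{jB}$ states are the goals. Let $L$ be an upper bound on the length of a run, of the form $n+jR\cdot\mathrm{poly}(n)=2^{o(n)}$.

### A.3 Proof of Proposition 11

**Number of states.** The counters, $c$, $u$, the running product, the answers for the current clause and the record occupy $o(n)$ bits in total. For the other registers there are three cases.

- *Before $y_i$ is erased,* they hold at most $y$ and $\xi_1,\dots,\xi_{\ell'}$. This gives $2^{jB+\sigma}$ possibilities.
- *From then until step 4,* they hold the other blocks, $v$, and at most $\xi$. The seed $r$ is part of $\xi$. By (2), this gives $2^{(j-1)B+\sigma}\,2^{\alpha n+o(n)}$ possibilities.
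- *In step 4,* they hold the other blocks, $r$, $v$, and a prefix with a completion $z$ such that $h_r(z)=v$. These contents are determined by the other blocks, $r$, $z$ and the length of the prefix. This gives $(B+1)2^{jB+\sigma}$ possibilities.

Since $j\beta\le(j-1)\beta+\alpha=1-\beta$, the total is at most $2^{(1-\beta+\rho)n+o(n)}$. We add unreachable states if needed.

**Satisfiable case.** Suppose $Z(y^\star)\ne0$. The agent writes $y^\star$. In each round it claims $c=Z(y^\star)$, sends the true sum-check polynomials, answers truthfully, and rebuilds $y_i^\star$. No test fails, so it reaches the goal $y^\star$ surely.

**Unsatisfiable case.** Fix a goal $g=(g_1,\dots,g_j)$ and a policy. Treat a reset as a rejection.

**Lemma 12.** *Condition on any history up to the start of a round of stage $i$, and let $y$ be the vector stored at that time. The probability that the round ends without rejection and with block $i$ equal to $g_i$ is at most $n2^{-\sigma}$ if $y_i\ne g_i$, and at most $1-\theta$ if $y_i=g_i$.*

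*Proof.* Suppose $y_i\ne g_i$. Step 4 can produce $g_i$ only if $h_r(g_i)=v=h_r(y_i)$. The coins that form $r$ are uniform and independent of the history, so this has probability at most $n2^{-\sigma}$.

Now suppose $y_i=g_i$. Say that the agent is *caught* if the round rejects or records a value that disagrees with $y_i$. A caught agent cannot end the round with $g_i$. It remains to show that the agent is caught with probability at least $\theta$.

Let
$$u_m^\star(t)=\sum_{\xi'\in\Lambda^{\ell-m}}f(\xi_1,\dots,\xi_{m-1},t,\xi',y).$$
Before iteration $m$, call $c$ *false* if $c\ne\sum_{t\in\Lambda}u_m^\star(t)$. After the last iteration, call it false if $c\neq f(\xi,y)$. The initial claim is false, because $Z(y)=0$.

If $c$ is false and $u$ passes the test, then $u\ne u_m^\star$. These two polynomials agree on at most $D\le|\Omega|/2$ points, so the new $c$ is false with probability at least $1/2$. Hence, with probability at least $2^{-\ell}$, the round either rejects or enters step 3 with $c\ne f(\xi,y)$.

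In the latter case, let $z_m$ be the least probability of being caught when $m$ questions remain and all answers so far were true. Then $z_0=1$. A false answer is recorded with probability $\nu$, and after a true answer the computation continues with probability $1-\nu$. Thus
$$z_m\ge\min\{\nu,\ (1-\nu)z_{m-1}\}.$$
There are at most $\Delta n$ questions, so $z_m\ge\nu(1-\nu)^{\Delta n}\ge\nu/2\ge1/(8\Delta n)$. Multiplying by $2^{-\ell}$ gives $\theta$. ∎

Condition on the history up to the start of stage $i$. Let $P_t$ be the probability that, after $t$ rounds of this stage, the run has not been rejected and block $i$ equals $g_i$. Lemma 12 gives $P_{t+1}\le(1-\theta)P_t+n2^{-\sigma}$. Therefore
$$P_R\le e^{-n}+\frac{n2^{-\sigma}}{\theta}=2^{-\rho n+o(n)}.$$
Block $i$ never changes after stage $i$, so reaching $g$ requires this event in each of the $j$ stages. Multiplying the conditional bounds gives $2^{-j\rho n+o(n)}$. This proves Proposition 11. ∎

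### A.4 Putting everything together

*Proof of Theorem 3.* Choose $0<\zeta<\min\{\eta/4,(\gamma-\kappa)/2\}$. Set $\gamma'=\gamma-\zeta$ and $\kappa'=\kappa+\zeta$, and put
$$E=1+\frac{\gamma'-\kappa'}{j}>1,\qquad\beta=\frac{\gamma'}{jE},\qquad\rho=\frac{\kappa'}{jE},\qquad\alpha=1-j\beta.$$
Then $\beta>\rho>0$ and $1-\beta+\rho=1/E$. The condition $\alpha\ge\beta$ is equivalent to $\gamma'+\kappa'/j\le1$, which holds.

Proposition 11 gives an MDP with $S=2^{n/E+o(n)}$, $G\le S^\gamma$ and $L=S^{o(1)}$. If $\varphi$ is satisfiable, then $\mathcal G_L\ne\emptyset$ with probability at least $0.9$. Otherwise, Lemma 10 gives $V^\star(s_0\to g)\ge S^{\kappa'-o(1)}>KL$ for every goal $g$.

The hypothesized algorithm runs in time at most $S^{E-\eta/2+o(1)}$. Together with the construction, it decides $\varphi$ with bounded error in time
$$2^{n/E+o(n)}+2^{(1-\eta/(2E))n+o(n)}.$$
Both coefficients of $n$ are below 1, and neither depends on $w$ or $\Delta$. This contradicts SETH. ∎

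*Proof of Corollaries 6 and 7.* The upper bounds follow from Theorem 5. For Corollary 6, apply Theorem 3 with $j=1$, taking $\kappa>0$ arbitrarily small when the stretch is constant.

For Corollary 7, put $\kappa=\gamma(1-\eta)$ and apply Theorem 3 with a goal exponent in $(\kappa,\gamma)$ and a large $j$. An algorithm for a larger goal space also solves the problem for a smaller one. When every state is a goal, take $\kappa=1-\eta$, goal exponent $1-\eta/2$, and $j=\lceil2/\eta\rceil<3/\eta$. The excluded exponents then include $1+\eta^2/6$. ∎

*Proof of Corollary 8.* Train the controller on the instance above with $j=1$. For every goal, simulate $O(n)$ trials of $\lceil2KL\rceil$ steps each.

If $g\in\mathcal G_L$ and training succeeds, a trial hits $g$ with probability at least $1/2$. If $\varphi$ is unsatisfiable, Lemma 10 bounds this probability by $\lceil2KL\rceil S^{-\kappa'+o(1)}=o(1)$ for every goal. The empirical frequencies therefore separate the two cases. The total time is $S^{1-\eta+o(1)}G/K$, which contradicts SETH as before. ∎

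## B DETAILS OF FADEGOAL AND ANALYSIS

### B.1 A value identity

Take any values $Q_h(s,a)$ for $h<H$ with $Q_h(s,\mathrm{stop})=r_h(s)$. Define $V_H=r_H$, and
$$V_h(s)=\tau\log\sum_ae^{Q_h(s,a)/\tau},\qquad\pi^Q_h(a\mid s)=e^{(Q_h(s,a)-V_h(s))/\tau},$$
where $a$ ranges over the actions and "stop". For actions other than "stop", let $e_h=pV_{h+1}-Q_h$, and let $e_h(s,\mathrm{stop})=0$.

Summing $\tau\log(\pi_h/\pi^Q_h)=\tau\log\pi_h+V_h-Q_h$ along a trajectory of any policy $\pi$ and taking expectations gives
$$J_r(\pi)=V_0(s_0)-\tau\,\mathrm{KL}\big(\mathbb P^\pi\,\|\,\mathbb P^{\pi^Q}\big)+\mathbb E^\pi\sum_he_h(s_h,a_h),\tag{3}$$
where $\mathbb P^\pi$ is the law of the trajectory.

Choose $Q$ by backward induction so that $e\equiv0$. Then (3) shows that $\pi_r\triangleq\pi^Q$ maximizes $J_r$. By Pinsker's inequality, for every policy $\pi$ and every set of states $\mathcal B$,
$$\big|\psi^\pi(\mathcal B)-\psi^{\pi_r}(\mathcal B)\big|\le\sqrt{\frac{F(r)-J_r(\pi)}{2\tau}}.\tag{4}$$

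### B.2 Proof of Lemma 4

Let $u=\lambda/(8H^2)$, let $b=\widetilde O(u^{-2})$ be a sufficiently large batch size, and let $N=\lceil bSA/u\rceil$.

**One exploration run.** Initialize $\bar Q_h\equiv1$ for $h<H$. Write $\bar V_h=\max_a\bar Q_h$ and $\bar V_H=0$. Run $N$ episodes of length $H$, acting greedily with respect to $\bar Q$.

Group the visits to each triple $(h,s,a)$ into consecutive batches of size $b$. At each visit, record the current value $\bar V_{h+1}(s')$ of the next state. At the end of an episode that completes a batch, set
$$\bar Q_h(s,a)\leftarrow\min\{\bar Q_h(s,a),\ \text{batch mean}+u\}.$$
With heaps, each step costs $\widetilde O(1)$. Call a triple *known* if it completes at least one batch.

We claim that, with high probability, every policy meets an unknown triple with probability at most $2Hu$.

The function $\bar V$ only decreases, and it is fixed before each episode. By the Azuma–Hoeffding inequality and a union bound, every batch mean plus $u$ is at least $p\bar V_{h+1}(s,a)$, evaluated at the final $\bar V$. Hence the final values satisfy $\bar Q_h\ge p\bar V_{h+1}$ everywhere, and $\bar Q_h=1$ on unknown triples. By backward induction, the final $\bar V_0(s_0)$ bounds the probability of meeting an unknown triple under any policy.

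Next, let $W_h$ be the sum over episodes of the then-current value $\bar V_h(s_h)=\bar Q_h(s_h,a_h)$. First batches contribute at most $bSA$ to $W_h$. Each later batch contributes at most the sum of the values recorded in the preceding batch, plus $u$ per visit. Therefore
$$W_h\le bSA+uN+W_{h+1}\le2uN+W_{h+1}.$$
The final value is thus $\bar V_0(s_0)\le W_0/N\le2Hu$, which proves the claim.

**Planning.** Perform $H$ independent runs, indexed by $h=0,\dots,H-1$. From run $h$, keep the first $b$ next states of each known triple at step $h$. These samples form the data set.

Given $r$, define $Q$ and $V$ backward as in Section B.1, with
$$Q_h(s,a)=\begin{cases}\max\{0,\ \hat p_hV_{h+1}(s,a)-2u\}&\text{if }(h,s,a)\text{ is known in run }h,\\0&\text{otherwise,}\end{cases}$$
where $\hat p_h$ averages over the kept samples.

We have $V_{h+1}\in[0,2]$, and $V_{h+1}$ is independent of run $h$. By Hoeffding's inequality, $|(\hat p_h-p)V_{h+1}|\le2u$ on all known triples with high probability. Hence $0\le e_h\le4u$ on known triples and $0\le e_h\le2$ elsewhere.

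By (3), $J_r(\pi^Q)\ge V_0(s_0)$, while every policy $\pi$ satisfies
$$J_r(\pi)\le V_0(s_0)+H(4u+2\cdot2Hu)\le V_0(s_0)+\lambda.$$
Thus $\pi^Q$ is the required policy. Exploration takes $H(H+1)N$ steps, and planning takes $O(SAHb)$ operations. ∎

### B.3 Proof of Theorem 5

**Stretch $K\ge256$.** The rewards used in an iteration depend only on earlier iterations, so Lemma 4 applies to every planning call. By a union bound and Chernoff's inequality, the following hold in all iterations with probability at least $1-\delta$:

- $J_r(\pi)\ge F(r)-\lambda$;
- every $g\in\mathcal B$ has $\psi^\pi(g)\ge1/(64k)$;
- every $g\in\Gamma\setminus\mathcal B$ with $r(g)>0$ has $\psi^\pi(g)<1/(16k)$.

By (1), each returned policy has hitting time at most $256kL\le KL$. Rewards stay in $[0,1]$ because $1/\lambda$ is an integer.

Suppose that some $g^\star\in\mathcal G_L\cap\Gamma$ is never added to $\mathcal X$. Then $r(g^\star)=1$ throughout, so (1) gives $F(r)\ge1/2$ throughout. In any iteration, the entropy term is at most $1/16$ and $\lambda\le1/16$, so
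$$\sum_gr(g)\psi^\pi(g)\ge\tfrac12-\lambda-\tfrac1{16}\ge\tfrac38.$$
Goals outside $\mathcal B$ contribute at most $1/16$ to this sum. Hence $\psi^\pi(\mathcal B)\ge5/16$.

Let $r'=r-\lambda\mathbb 1_{\mathcal B}$ be the next reward. We have $F(r')\le F(r)$ and $J_{r'}(\pi)\ge J_r(\pi)-\lambda$, so $F(r')-J_{r'}(\pi)\le2\lambda$. Applying (4) to $r'$ gives
$$\psi^{\pi_{r'}}(\mathcal B)\ge\tfrac5{16}-\sqrt{\lambda/\tau}\ge\tfrac14.$$
Consequently,
$$F(r')=J_r(\pi_{r'})-\lambda\,\psi^{\pi_{r'}}(\mathcal B)\le F(r)-\lambda/4.$$
Initially $F(r)\le17/16$, so after $3/\lambda$ iterations $F(r)\le5/16<1/2$. This contradiction shows that $\mathcal G_L\subseteq\mathcal X$.

There are $\widetilde O(L)$ iterations. Each uses one data set, $\lceil G/k\rceil=O(\lceil G/K\rceil)$ planning calls, and $\widetilde O(G)$ further episodes. The stated bounds follow.

**Accuracy $\varepsilon$.** Take $H=\lceil8(L+2)^2/\varepsilon\rceil$ and $\lambda=\tau H\log(A+1)=\varepsilon/(8H)$. Collect one data set. For each goal $g$, apply Lemma 4 to $r_h=(1-h/H)\mathbb 1_{\{g\}}$, obtaining a policy $\pi_g$.

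Define a cost equal to $h$ if $\pi_g$ stops in $g$ at time $h$, and equal to $H$ otherwise. Its mean $C_g$ satisfies $C_g\le V^\star(s_0\to g)+\varepsilon/4$. An attempt fails with probability $f\le C_g/H$. If $C_g\le L+1$, repeating $\pi_g$ has hitting time at most
$$\frac{C_g+f}{1-f}\le C_g+\frac{2(L+2)^2}{H}\le C_g+\frac\varepsilon4.$$

Estimate each $C_g$ within $\varepsilon/4$ from $\widetilde O(H^2/\varepsilon^2)$ episodes. Let $\mathcal X$ contain the goals whose estimate is at most $L+\varepsilon/2$. Then $\mathcal G_L\subseteq\mathcal X$. Every $g\in\mathcal X$ has $C_g\le L+3\varepsilon/4$, so it lies in $\mathcal G_{L+\varepsilon}$ and its policy is $\varepsilon$-optimal.

With $\varepsilon=1$, all returned policies have hitting time at most $L+1\le2L$. This covers $2\le K<256$. ∎

## C PROOF OF THEOREM 9

### C.1 Upper bound

Use stopping policies with $H=\lceil2L\rceil$. Any linear function of $\psi^\pi$ can be maximized by backward induction. For each $u\in\mathcal U$, store $\mu(u)=\max_\pi\psi^\pi(u)$ and a policy that attains it.

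**Covering policy.** Let $M=d^2$ and $N_0\equiv1$. For $i=1,\dots,M$, let $\pi_i$ maximize $\sum_{u\in\mathcal U}\psi^\pi(u)/N_{i-1}(u)$, and put $N_i=N_{i-1}+\psi^{\pi_i}$. The covering policy is the uniform mixture of the $\pi_i$, redrawn at each attempt. Let $\psi^\circ$ be its stopping law.

Since $z\le2\log(1+z)$ on $[0,1]$, the $M$ maxima sum to at most $2d\log(1+M)$. Since $N_i$ increases to $N_M=M(d^{-2}+\psi^\circ)$, every policy $\pi$ satisfies
$$\sum_{u\in\mathcal U}\frac{\psi^\pi(u)}{d^{-2}+\psi^\circ(u)}\le2d\log(1+d^2).\tag{5}$$

**Answering a query.** Given $T$, compute $P=\max\{\max_{u\in T}\mu(u),\ \psi^\circ(T)\}$. Answer "yes" if $P\ge P_0\triangleq(24d\log(1+d^2))^{-1/2}$. By (1), repeating the policy that attains $P$ then has hitting time at most $4L/P_0\le KL$.

Conversely, suppose $V^\star(s_0\to T)\le L$. By (1), some $\pi$ has $\psi^\pi(T)\ge1/2$, and so $P\ge1/(2d)$. The Cauchy–Schwarz inequality and (5) give
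$$\frac14\le\Big(\sum_{u\in T}\frac{\psi^\pi(u)^2}{d^{-2}+\psi^\circ(u)}\Big)\Big(\frac1d+\psi^\circ(T)\Big)\le P\cdot2d\log(1+d^2)\cdot3P.$$
Thus $P\ge P_0$, and the answer is "yes". ∎

### C.2 Lower bound

We start from the protocol of Aaronson and Wigderson (2009). To keep $d$ close to the square of the gap, each coin is again used twice: it poses a new question and it fingerprints all earlier answers.

**Setup.** Suppose pretraining takes time $O((SL)^c)$ with $c\ge1$. Given a sparse formula $\varphi$, let $x$ be its first $\lfloor n/(2c)\rfloor$ variables and $y$ the rest. Put $t=\lceil2/\eta\rceil$. Let $q$ be a power of two in $[n^t,2n^t)$, and let $\mathbb F$ be a prime field with $q<|\mathbb F|<2q$.

Arrange the clauses in an $m\times m$ array with $m=O(\sqrt n)$, leaving some cells empty. Let $U_{ab}=1$ if cell $(a,b)$ holds a clause that no literal of $x$ satisfies, and $U_{ab}=0$ otherwise. Define $W_{ab}$ in the same way from $y$.

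Let $U_b$ and $W_b$ be the polynomials over $\mathbb F$ of degree less than $m$ with $U_b(a)=U_{ab}$ and $W_b(a)=W_{ab}$ for $a\in[m]$. Put $\Phi_{x,y}=\sum_bU_bW_b$. Since $m<|\mathbb F|$, we have $\varphi(x,y)=1$ if and only if $\Phi_{x,y}$ vanishes on $[m]$.

**The program.** The agent writes $x$ and a polynomial $\Psi$ of degree at most $2m$. Reject unless $\Psi$ vanishes on $[m]$. Malformed messages are always rejected. Then, for $i=1,\dots,t$:

1. Draw $r_i$ uniformly from $\{0,\dots,q-1\}$.
2. Let $v_i$ be the value at $r_i$ of the polynomial whose coefficient list is the concatenation of $z_1,\dots,z_{i-1}$. In particular, $v_1=0$.
3. The agent writes $z_i\in\mathbb F^m$. Reject unless $\sum_bU_b(r_i)z_{i,b}=\Psi(r_i)$.

The program terminates in the state $(r_i,v_i)_{i\le t}$. All such tuples form $\mathcal U$, so $d\le2^tq^{2t}=\mathrm{poly}(n)$. The registers other than $x$ occupy $o(n)$ bits. Hence $S=2^{n/(2c)+o(n)}$, and every run takes at most $L=n$ steps.

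Given $y$, call $z_i$ *correct* if $z_i=(W_b(r_i))_{b\le m}$. Let $T_y$ consist of the $q^t$ tuples obtained by computing the $v_i$ from correct answers, one for each $(r_1,\dots,r_t)$. This set can be listed in time $\mathrm{poly}(n)$. If $\varphi(x,y)=1$, the agent reaches $T_y$ surely by writing $x$ and $\Phi_{x,y}$ and answering correctly.

**Unsatisfiable case.** Fix $y$, and condition on the agent's choice of $x$ and $\Psi$. Then $\Psi\ne\Phi_{x,y}$. Call round $i$ *lucky* if one of the following holds:

- all of $z_1,\dots,z_{i-1}$ are correct, and $\Psi(r_i)=\Phi_{x,y}(r_i)$;
- one of them is incorrect, and $v_i$ nevertheless equals the value that correct answers would give.

In both cases, $r_i$ is a root of a nonzero polynomial of degree at most $tm$ that is fixed before $r_i$ is drawn. Given the past, a round is therefore lucky with probability at most $tm/q$.

Suppose the run ends in $T_y$. Every round before the first incorrect answer is lucky, because a correct answer passed the test in step 3. Every round after the first incorrect answer is lucky, because $v_i$ has the required value. So at most one round is not lucky, which has probability at most $t(tm/q)^{t-1}$. By Lemma 10, for large $n$,
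$$\frac{V^\star(s_0\to T_y)}{L}\ge\frac{q^{t-1}}{O(n^{(t+1)/2})}\ge q^{t-2}>2^tq^{t-2\eta t}\ge d^{1/2-\eta}.$$

**Conclusion.** Pretrain $O(n)$ independent copies of the method. Query $T_y$ for every $y$, taking majority answers. With high probability, some answer is "yes" exactly when $\varphi$ is satisfiable. The total time is
$$2^{n/2+o(n)}+2^{(1-\eta/(2c))n+o(n)},$$
which contradicts SETH. ∎
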